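\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Rates for Safe Bandit Control:\\ The Price of Going Beyond Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
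\citet{sun2024tight} extended the $\tilde O(\sqrt T)$ regret bound for bandit non-stochastic control from quadratic costs to all strongly convex and smooth costs. Their controller explores outside the region occupied by the policies it competes with. In bandit optimization without dynamics, such extra room is known to be unnecessary.

We show that in control it is necessary, and we determine how much is needed. Suppose that the controller must keep the system in a convex safe set, and that the comparators stay at distance $\mu$ from its boundary. Then the optimal worst-case regret is $\tilde\Theta(\sqrt T+\min\{T^{3/5},(T/\mu^2)^{1/3}\})$. So the room can be reduced to about $T^{-1/4}$ at no loss, and no further. With no room at all, quadratic costs still admit $\tilde O(\sqrt T)$ regret, whereas costs with $s\ge2$ bounded derivatives have optimal regret $\tilde\Theta(T^{(2s-1)/(4s-3)})$. The lower bounds hold for one known, stable, three-dimensional system whose constraints are Euclidean balls. The matching algorithm works for every convex safe set that admits a strictly safe stabilizing controller.
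\end{abstract}

\section{Introduction}

A controller that learns its objective by trial and error has to experiment, and physical systems limit the experiments it may run. We study this conflict for the partially observed linear system
\begin{align}
\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0.
\end{align}
In round $t$ the learner sees $y_t$, applies $u_t$, and is told the single number $c_t(z_t)$, where $z_t=(y_t,u_t)$. An adversary picks the perturbations $w_t,e_t$ and the costs $c_t$. Performance is measured against a policy class $\Pi$ by
\begin{align*}
\regret_T(\Pi)=\sum_{t=1}^T c_t(z_t)-\min_{\pi\in\Pi}\sum_{t=1}^T c_t(z_t^\pi),
\end{align*}
where $z^\pi$ is the trajectory of $\pi$ under the same perturbations.

\citet{suggala2024second} obtained regret $\tilde O(\sqrt T)$ for strongly convex quadratic costs. \citet{sun2024tight} obtained the same rate for costs that are strongly convex and smooth on a compact set $\mathcal Y\times\mathcal U$, which suggests that quadratic structure is irrelevant to the rate. Both algorithms are improper, since they perturb a policy by up to a unit ball. Accordingly, \citet{sun2024tight} take $\mathcal Y\times\mathcal U$ large enough to contain all the perturbed trajectories.

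When this set describes the operating limits of a plant, it cannot be enlarged, and the best policy may run along its boundary. One might expect a better algorithm to cope with this. Without dynamics, $\tilde O(\sqrt T)$ bandit regret is possible without leaving the feasible set \citep{hazan2014bandit}. With dynamics and full information, it is possible under hard constraints \citep{li2021online}. We therefore ask:
\begin{quote}
\emph{How much room beyond its comparators does a bandit controller need in order to reach $\tilde O(\sqrt T)$ regret with non-quadratic costs?}
\end{quote}

Let $\mu$ be the distance that the comparators keep from the boundary of the safe set. For the costs considered by \citet{sun2024tight}, we prove that the optimal worst-case regret is, up to logarithmic factors,
\begin{align*}
\begin{cases}
\sqrt T & \text{if } \mu\ge T^{-1/4},\\
(T/\mu^2)^{1/3} & \text{if } T^{-2/5}\le\mu\le T^{-1/4},\\
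T^{3/5} & \text{if } \mu\le T^{-2/5}.
\end{cases}
\end{align*}
For quadratic costs it is $\tilde\Theta(\sqrt T)$ for every $\mu$, including $\mu=0$. Under hard constraints, non-quadratic costs are thus polynomially harder than quadratic ones. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the rate jointly in the horizon, the margin, the order of smoothness and the size of the non-quadratic part. In particular, no finite order of smoothness closes the gap.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Regret & Constraints & Feedback & Cost\\ \hline
\citet{li2021online} & $\tilde O(\sqrt T)$ & polytope & full & convex\\ \hline
\citet{suggala2024second} & $\tilde O(\sqrt T)$ & none & bandit & s.c.\ quadratic\\ \hline
\citet{sun2024tight} & $\tilde O(\sqrt T)$ & not binding & bandit & s.c.\ smooth\\ \hline
This work & $\tilde\Theta(\sqrt T)$ & convex, $\mu=0$ & bandit & s.c.\ quadratic\\ \hline
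This work & $\tilde\Theta(\sqrt T)$ & convex, $\mu\ge T^{-1/4}$ & bandit & s.c.\ smooth\\ \hline
This work & $\tilde\Theta(T^{3/5})$ & convex, $\mu=0$ & bandit & s.c.\ smooth\\ \hline
This work & $\tilde\Theta(T^{\frac{2s-1}{4s-3}})$ & convex, $\mu=0$ & bandit & s.c., $C^s$\\ \hline
\end{tabular}
\caption{Regret under adversarial perturbations; ``s.c.'' means strongly convex. Our upper bounds hold for every system in the model, and our lower bounds hold for one fixed system.}
\end{table}

\subsection{Technical Overview}

Three effects determine the rate.
\begin{enumerate}
\item \textbf{Safety puts a linear price on motion.} A safe controller must allow for perturbations that have already happened but are not yet visible. This can give the set of permitted controls a corner even when the safe set is round. In our example the best policy sits in that corner. To change one input by $r$, the learner must give up an amount $r$ of another. An experiment of size $r$ then costs order $r$, although the cost function is smooth.

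\item \textbf{Non-quadratic costs force small experiments.} A quadratic can be learned from rare experiments of constant size, for which the linear price does no harm. A general cost reveals its gradient only locally, and an experiment of size $r$ yields information of order $r^2$ about it. The price per unit of information therefore grows like $1/r$.

\item \textbf{Margin can be saved up over time.} A controller at distance $\lambda$ from the boundary can retreat at speed proportional to $\lambda$. So it can make room for an experiment in $O(\log T)$ rounds. The first-order cost of retreating depends only on the \emph{average} retreat, and it vanishes if that average is below a constant times $\mu$. Individual experiments can thus be much larger than the margin.
\end{enumerate}

\subsection{Related Work}

Non-stochastic control was introduced by \citet{agarwal2019online}, and the policy class used here is due to \citet{simchowitz2020improper}. Its bandit version was developed by \citet{cassel2020bandit}, \citet{gradu2020non}, \citet{sun2023optimal}, \citet{suggala2024second} and \citet{sun2024tight}. None of these papers imposes binding constraints on the trajectory. The $\tilde\Omega(T^{2/3})$ bound of \citet{suggala2024second} concerns losses with memory that are not strongly convex, so it does not apply to our problem.

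The closest work on constraints is that of \citet{li2021online}, who use full information, slowly changing policies and a fixed buffer inside a polytope. \citet{jiang2025online} treat convex constraints. Our time-varying buffer develops this idea. More recently, \citet{asgari2026online} proved a $\sqrt T$ lower bound for constrained storage systems, and \citet{hosseini2026linear} studied stochastic linear bandits with sliding-window constraints. We know of no earlier lower bound of order above $\sqrt T$ for safe control of a known system with strongly convex smooth costs.

Our proofs borrow several tools. The noise in the lower bound is the multi-scale random walk that \citet{dekel2014bandits} built for switching costs; see \citet{koren2017multi} for movement costs. Hiding a slope in a small neighborhood, and estimating it with a higher-order kernel, go back to \citet{polyak1990optimal}; see also \citet{akhavan2020exploiting}. The $\sqrt T$ part of the lower bound follows the idea of \citet{shamir2013complexity}. Our update is the Semi-ONS variant \citep{simchowitz2020making} of the online Newton step \citep{hazan2007logarithmic}, whose regret is quadratic in the gradient error. Updating at random times and after a delay follows \citet{cassel2020bandit} and \citet{sun2024tight}.

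\section{Preliminary}

\subsection{Safe non-stochastic control with bandit feedback}

Fix a compact convex \emph{safe set} $\Z\subset\R^{d_y+d_u}$ of diameter $D$. The learner knows $\Z$, the system, the horizon and all the parameters below.

\begin{assumption}[Costs]
\label{asm:cost}
Let $s\ge2$ be an integer, $0<\alpha\le1\le\beta$, and $\Lambda\in[0,\beta]$. Each $c_t$ is $C^s$ on a neighborhood of $\Z$. On $\Z$ it satisfies:
\begin{enumerate}
\item (Curvature and size) $\alpha I\preceq\nabla^2c_t\preceq\beta I$, $\ 0\le c_t\le L$ and $\|\nabla c_t\|\le L$.
\item (Non-quadratic part) $\|\nabla^s(c_t-q_t)\|\le\Lambda$ for some polynomial $q_t$ of degree at most two.
\end{enumerate}
\end{assumption}

The choice $s=2$, $\Lambda=\beta$ makes the second condition vacuous and gives general strongly convex smooth costs. The choice $s=2$, $\Lambda=0$ gives quadratics.

\begin{assumption}[Adversary]
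\label{asm:adv}
The costs and perturbations are fixed before play. The perturbations are \emph{admissible}, meaning that $\|w_t\|,\|e_t\|\le R_{w,e}$ for all $t$.
\end{assumption}

\begin{assumption}[Strictly safe stabilizer]
\label{asm:K}
There are $K$, $\kappa\ge1$, $\gamma\in(0,1)$ and $\mu_0>0$ such that $\|(A+BKC)^i\|\le\kappa(1-\gamma)^i$ for all $i\ge0$. The trajectory $z^K_t=(y^K_t,Ky^K_t)$ of the policy $u=Ky$ satisfies $z_t^K+\mu_0\Ball\subset\Z$ for all $t$ and all admissible perturbations.
\end{assumption}

\begin{definition}[DRC policies with a margin]
The disturbance response controller (DRC) with parameter $M=(M^{[0]},\dots,M^{[m-1]})$ plays $u_t=Ky_t+\sum_{j<m}M^{[j]}y^K_{t-j}$, where $y^K_t=0$ for $t\le0$. It has \emph{margin $\mu$} if $z_t^M+\mu\Ball\subset\Z$ for all $t\le T$ and all admissible perturbations. For $\mu\in[0,\mu_0]$, the class $\M_\mu$ consists of the policies with margin $\mu$ and $\sum_j\|M^{[j]}\|_{\mathrm{op}}\le R_\M$.
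\end{definition}

\begin{definition}[Safe learner]
A possibly randomized learner is \emph{safe} if, for all costs and perturbations that satisfy Assumptions~\ref{asm:cost} and~\ref{asm:adv}, almost surely $z_t\in\Z$ for every $t\le T$.
\end{definition}

A safe learner need not play DRC policies. When $\mu=0$, it faces the same safety requirement as its comparators. The setting of \citet{sun2024tight} corresponds to a set $\Z$ so large that every comparator has a constant margin.

\subsection{The rate}

Both of our theorems are stated in terms of
\begin{align}
\label{eq:rate}
\Phi=\max\left\{\sqrt T,\ \min\left\{\big(\Lambda^2T^{2s-1}\big)^{\frac1{4s-3}},\ \left(\frac{\Lambda^2T}{\mu^{2s-2}}\right)^{\frac1{2s-1}}\right\}\right\},
\qquad
r=\min\left\{1,\left(\frac{\Phi}{\Lambda^2T}\right)^{\frac1{2s-2}}\right\}.
\end{align}
The term containing $\mu$ is $+\infty$ if $\mu=0$, and $r=1$ if $\Lambda=0$. The number $\Phi$ is the optimal regret, and $r$ is the optimal size of an experiment.

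\begin{observation}
\label{obs:rate}
We have $r^2\ge\min\{1,\Phi/(\beta^2T)\}$, and
\begin{align}
\label{eq:balance}
T\Lambda^2r^{2s-2}\le\Phi,\qquad \Phi r\max\{\mu,\Phi/T\}\ge1.
\end{align}
If $\Phi>\sqrt T$, then $r<1$ and both relations in \eqref{eq:balance} are equalities.
\end{observation}

\begin{proof}
If $r=1$, the inequalities follow from the definition of $r$ and $\Phi\ge\sqrt T$. If $r<1$, then $r^2\ge r^{2s-2}=\Phi/(\Lambda^2T)$. For $\Lambda>0$, the increasing function
\[
x\mapsto x\,\big(x/(\Lambda^2T)\big)^{1/(2s-2)}\max\{\mu,x/T\}
\]
equals $1$ exactly at the inner minimum in the definition of $\Phi$. So it is at least $1$ at $x=\Phi$, with equality if $\Phi>\sqrt T$. In the latter case $(\Phi/(\Lambda^2T))^{1/(2s-2)}\le T/\Phi^2<1$.
\end{proof}

\subsection{Notations}

Vectors carry the Euclidean norm, matrices and tensors the operator norm, and $\Ball$ is the closed unit ball. We write $x^{(i)}$ for a coordinate of $x$, and $\|x\|_P^2=x^\top Px$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that may depend on the system and on $K,\kappa,\gamma,R_{w,e},R_\M,D,\mu_0,\alpha,\beta,L,s$. They never depend on $T,m,\mu$ or $\Lambda$. A tilde also hides powers of $\log T$, with the usual convention that $m$ is at most polylogarithmic in $T$.

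\section{A Lower Bound for Safe Bandit Control}

\subsection{The hard system}

The system has three states, three observations and two inputs $u_t=(a_t,b_t)$:
\begin{align}
\label{eq:hard}
x_{t+1}=\big(b_t,\ a_t-x_t^{(3)},\ a_t\big)+w_t,\qquad y_t=\big(x^{(1)}_t,\ x^{(2)}_t,\ 0\big)+e_t.
\end{align}
One may think of $b_t$ as a load and of $a_t$ as a position. The first two observations then report the load and the velocity, and the third is an external reference. We take $R_{w,e}=1$ and
\begin{align}
\label{eq:hardset}
\Z=\mathcal Y\times\mathcal U,\qquad \mathcal Y=\{y:\|y\|\le2+\sqrt2\},\qquad\mathcal U=\{u:\|u\|\le2\}.
\end{align}
Here $A^2=0$, and zero input gives $\|y_t\|\le3$. So Assumption~\ref{asm:K} holds with $K=0$ and $\mu_0=1/4$.

\begin{theorem}[Lower bound]
\label{thm:lower}
Consider \eqref{eq:hard} and \eqref{eq:hardset} with $\alpha=1/12$, $\beta=12$, $L=100$, $m\ge2$ and $R_\M\ge2$. For each $s\ge2$ there are constants $c_\star,T_0>0$, depending only on $s$, with the following property. For all $T\ge T_0$, $\mu\in[0,1/4]$ and $\Lambda\in[0,\beta]$, every safe learner has an instance on which
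\[
\E[\regret_T(\M_\mu)]\ge\frac{c_\star\,\Phi}{\log^3T}.
\]
The costs of this instance also satisfy $\|\nabla c_t(z)\|\le12\|z\|$ on $\Z$.
\end{theorem}

The last property is the gradient condition of \citet{sun2024tight}. The instance thus meets their assumptions on the costs, the dynamics and the adversary. The difference is that $\mathcal Y\times\mathcal U$ is small enough to matter and must not be left.

\subsection{Proof Sketch}

The full proof is in Appendix~\ref{app:lower}.

\paragraph{Step 1: a corner.} The learner cannot see the latest perturbation of $x^{(3)}$. Safety therefore requires $b_t^2+(1+|a_t-a_{t-1}|)^2\le2$, and hence $1-b_t\ge|a_t-a_{t-1}|$.

\paragraph{Step 2: a price on motion.} We choose a cost that decreases in $b$ with slope $\nu\le1$ at $b=1$. The learner then pays $\nu$ per unit change of $a$. The comparator pays about $\nu\mu$ per round for its margin, which limits $\nu$ to about $\Phi/(T\mu)$.

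\paragraph{Step 3: a local signal.} We tilt the cost by $\pm\eta a$ on an interval of length about $r$, where $\eta\approx\Lambda r^{s-1}$. A learner that does not find the sign loses about $T\eta^2$. Under multi-scale noise, finding it requires a total motion of about $1/(\eta^2r)$, which costs $\nu/(\eta^2r)$. The two losses balance at $\Phi$.

\section{Optimal Regret for Safe Bandit Control}

We return to an arbitrary system and safe set. Put $v_t=u_t-Ky_t$, and define the Markov operator by $G^{[0]}=[0;I]$ and $G^{[i]}=[C;KC](A+BKC)^{i-1}B$ for $i\ge1$. Let $Y_t$ be the linear map $M\mapsto\sum_jM^{[j]}y^K_{t-j}$. Unrolling \eqref{eq:lds} gives
\begin{align}
\label{eq:unroll}
z_t=z_t^K+\sum_{i=0}^{t-1}G^{[i]}v_{t-i},\qquad z_t^M=z_t^K+G_tM,\qquad G_t:=\sum_{i=0}^{t-1}G^{[i]}Y_{t-i}.
\end{align}
After seeing $y_t$, the learner can compute $y_t^K$, $Y_t$ and $G_t$. None of them depends on its controls.

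We identify policies with vectors in $\R^{md_ud_y}$, scaled so that $\|M\|^2=m\sum_j\|M^{[j]}\|_F^2$. Let $\K$ be the set of policies with margin $0$ and $\sum_j\|M^{[j]}\|_{\mathrm{op}}\le2R_\M$. It is convex and compact, and it contains $0$.

\subsection{Control algorithm}

The algorithm maintains a policy $o_t\in\K$ and makes an experiment, or \emph{probe}, at random times. Let $\varepsilon\in(0,1)$ be a small constant. With $\Phi$ and $r$ from \eqref{eq:rate}, set
\begin{align*}
H=\max\big\{d_x,\lceil\varepsilon^{-1}\log(4T/\varepsilon)\rceil\big\},\qquad \rho=\frac r{9H},\qquad p=\frac{\varepsilon}{\Phi r^2},\qquad\Gamma=\frac1{p\,\varepsilon^2\rho^2}.
\end{align*}
By Observation~\ref{obs:rate}, $p\le1$ whenever $\varepsilon\le\beta^{-2}$.

Let $\mathcal R$ be the span of the ranges of all $G^{[i]}$, and let $P_{\mathcal R}$ be the orthogonal projection onto it. By the Cayley--Hamilton theorem the indices $i\le d_x$ suffice, so there are matrices $J_i$ with $\sum_{i=0}^{d_x}G^{[i]}J_i=P_{\mathcal R}$.

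For each integer $t$ we draw a \emph{mark} $(\chi_t,\xi_t,\zeta_t)$, with all variables independent. Here $\chi_t\sim\mathrm{Ber}(p)$ indicates a probe, its amplitude $\xi_t$ is uniform on $[1,2]$, and its direction $\zeta_t$ is uniform on the unit sphere of $\mathcal R$. Only finitely many marks are used. Let $\phi(j)=e^{-\varepsilon\,\mathrm{dist}(j,[0,H])}$ for $-H\le j\le2H$, and $\phi(j)=0$ otherwise. Define the \emph{retreat} and the \emph{dither} by
\begin{align*}
\lambda_t=\frac\rho T+\rho\sum_{\tau}\phi(t-\tau)\chi_\tau\xi_\tau,\qquad n_t=\varepsilon\rho\sum_{i=0}^{d_x}\chi_{t+i}\,\xi_{t+i}\,J_i\zeta_{t+i}.
\end{align*}
The retreat grows geometrically before a probe, stays high until the resulting update is made, and then decays. Finally, let $\psi$ be the polynomial of degree at most $s$ with
\begin{align}
\label{eq:kernel}
\int_1^2\psi(\xi)\,\xi^j\,d\xi=\mathbf 1\{j=1\},\qquad j=0,\dots,s.
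\end{align}
It exists because the Gram matrix of the monomials is invertible.

\begin{algorithm}[ht]
\caption{Safe Bandit Control by Retreating and Probing}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw all marks. Set $\hat A_0=\Gamma I$, and $o_t=0$ for all $t\le H+1$.
\FOR{$t=1,\dots,T$}
\STATE Observe $y_t$ and compute $Y_t$, $G_t$.
\STATE Play $u_t=Ky_t+(1-\lambda_t)Y_to_t+n_t$ and observe $c_t(z_t)$.
\STATE Set $\hat g_t=\dfrac{\dim\mathcal R}{p\,\varepsilon\rho}\,\chi_t\,\psi(\xi_t)\,c_t(z_t)\,\zeta_t$ if $t>H$, and $\hat g_t=0$ otherwise.
\STATE Set $\hat A_t=\hat A_{t-1}+\frac\alpha{16}G_t^\top G_t$.
\STATE Let $o_{t+H+1}$ be the $\|\cdot\|_{\hat A_t}$-projection of $o_{t+H}-\hat A_t^{-1}G_t^\top\hat g_t$ onto $\K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]
\label{thm:upper}
Suppose that Assumptions~\ref{asm:cost}--\ref{asm:K} hold, $T\ge2$ and $\mu\in[0,\mu_0]$. For a sufficiently small constant $\varepsilon$, Algorithm~\ref{alg:main} keeps $z_t\in\Z$ for every realization of its marks, and
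\[
\E[\regret_T(\M_\mu)]\lesssim m\,\Phi\log^4T.
\]
\end{theorem}

This matches Theorem~\ref{thm:lower} up to logarithmic factors, uniformly in $\mu$ and $\Lambda$. For a fixed $\Lambda>0$, the worst-case rate is therefore $\tilde O(\sqrt T)$ if and only if $\mu=\tilde\Omega(T^{-(2s-3)/(4s-4)})$. For $\mu=0$, it is $\tilde O(\sqrt T)$ if and only if $\Lambda=\tilde O(T^{-1/4})$, whatever the value of $s$.

\subsection{Proof Sketch}

The full proof is in Appendix~\ref{app:upper}.

\paragraph{Step 1: safety.} The dither, the change in the retreat and the change in the policy are all $O(\varepsilon\lambda_t)$. So $z_t$ is within $\mu_0\lambda_t$ of $(1-\lambda_t)z_t^{o_t}+\lambda_tz_t^K$, and the margin of $K$ absorbs this error.

\paragraph{Step 2: learning.} A probe displaces $z_t$ along a ray into the safe set. The kernel $\psi$ extrapolates the derivative back to the start of that ray. The variance and the bias of the estimate contribute about $1/(pr^2)+T\Lambda^2r^{2s-2}$ to the regret.

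\paragraph{Step 3: the cost of probing.} The second-order cost is about $Tpr^2$. The first-order effect is to scale the policy by $1-\bar\lambda$, where $\bar\lambda=\E\lambda_t\approx pr$. We offset it by comparing the iterates with a dilation of the comparator, which remains in $\K$ up to a factor $1+\Omega(\mu)$. Any remaining retreat is charged linearly. By \eqref{eq:balance}, every term is $\tilde O(\Phi)$.

\section{Conclusion}

The $\tilde O(\sqrt T)$ guarantee of \citet{sun2024tight} survives hard constraints if the comparators have a margin of $T^{-1/4}$. In the worst case it fails for any polynomially smaller margin, while quadratic costs need no margin at all.

Our lower bound concerns one system, and we have not characterized the systems and safe sets for which a margin is needed. Our algorithm is tuned to $(\mu,\Lambda,s)$, and it uses projections onto $\K$, whose complexity depends on $\Z$. Adapting to unknown parameters and finding the exact logarithmic factors remain open.

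\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first work out what safety implies, then define the costs, and then bound the information available to the learner. All hard instances use the perturbations
\begin{align}
\label{eq:nominal}
w_t=0,\qquad e_t=(0,0,1).
\end{align}

\subsection{Safe Controls and Comparators}

Set $a_0=0$ and $w_0=0$. For arbitrary perturbations and $t\ge1$, the system \eqref{eq:hard} gives
\begin{align}
\label{eq:nexty}
y_{t+1}=\big(b_t,\ a_t-a_{t-1}-w^{(3)}_{t-1},\ 0\big)+\big(w_t^{(1)},w_t^{(2)},0\big)+e_{t+1}.
\end{align}
Define the convex function $V(b,\Delta)=\sqrt{b^2+(1+|\Delta|)^2}$.

\begin{lemma}[Motion requires retreat]
\label{lem:corner}
Under \eqref{eq:nominal} and any costs satisfying Assumption~\ref{asm:cost}, a safe learner almost surely has $1-b_t\ge|a_t-a_{t-1}|$ for $2\le t\le T-1$.
\end{lemma}

\begin{proof}
Fix $t$, a sign and a unit vector $v\in\R^2$. Modify \eqref{eq:nominal} by setting $w_{t-1}=(0,0,\pm1)$ and $w_t=e_{t+1}=(v,0)$. The new perturbations are admissible. Up to round $t$ they change only the unobserved coordinate $x_t^{(3)}$. With the same random seed, the learner therefore plays the same $u_1,\dots,u_t$.

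Safety on the modified instance and \eqref{eq:nexty} give, almost surely,
\[
\|(b_t,\ a_t-a_{t-1}\mp1)+2v\|\le2+\sqrt2.
\]
Taking both signs and a countable dense set of $v$ yields $V(b_t,a_t-a_{t-1})\le\sqrt2$. By Cauchy--Schwarz, $b_t+1+|a_t-a_{t-1}|\le2$.
\end{proof}

\begin{lemma}[Comparators]
\label{lem:comp}
Let $\mu\le1/4$, $|a^*|\le1/20$ and $0\le b^*\le1-2\mu$. The policy
\[
a_t=a^*y_t^{(3)},\qquad b_t=\tfrac12b^*\big(y_t^{(3)}+y_{t-1}^{(3)}\big),\qquad y_0=0,
\]
belongs to $\M_\mu$.
\end{lemma}

\begin{proof}
The observation $y_t^{(3)}=e_t^{(3)}\in[-1,1]$ does not depend on the controls. So this is a DRC of length two with $\sum_j\|M^{[j]}\|_{\mathrm{op}}\le2$. For all admissible perturbations, $(b_t,a_t-a_{t-1})$ lies in the convex hull of $(\pm b^*,0)$ and $(0,\pm2a^*)$. At these points,
\[
V(\pm b^*,0)^2\le2-4\mu+4\mu^2\le(\sqrt2-\mu)^2,\qquad V(0,\pm2a^*)\le1.1\le\sqrt2-\mu.
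\]
Convexity of $V$ and \eqref{eq:nexty} give $\|y_{t+1}\|\le2+\sqrt2-\mu$. Also $\|y_1\|\le1$ and $\|u_t\|\le1.05\le2-\mu$.
\end{proof}

\subsection{The Costs}

Let $\ell=\lfloor\log_2T\rfloor+1$. For $t\ge1$, obtain $t^-$ by clearing the lowest nonzero binary digit of $t$. We use the walk of \citet{dekel2014bandits}, with bounded increments:
\[
W_0=0,\qquad W_t=W_{t^-}+\omega_t,
\]
where the $\omega_t$ are independent with density $f(x)=\ell\sin^2(\pi\ell x/2)$ on $[0,2/\ell]$. Each $W_t$ with $t\le T$ is a sum of at most $\ell$ increments, so $W_t\in[0,2]$.

The intervals $(t^-,t]$, $t\le T$, have at most $\ell$ different lengths, and intervals of equal length are disjoint. Hence every integer lies in at most $\ell$ of them, and is the left endpoint of at most $\ell$ of them.

For a sign $\theta\in\{\pm1\}$, define
\begin{align}
\label{eq:cost}
c_t(y,a,b)=\tfrac12\|y\|^2+\tfrac12a^2+\tfrac12\big(b-ky^{(3)}\big)^2-\theta F+W_t,\qquad F=y^{(3)}h(a).
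\end{align}
Fix a smooth even function with values in $[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $S$ be its antiderivative with $S(0)=0$, so that $|S|\le1$. Given $\eta>0$, we use two types of instance.
\begin{description}
\item[Type I:] $h(a)=\eta r\,S(a/r)$, $\ k=2+\nu$ for some $\nu\in(0,1]$, and $b^*=1-2\mu$. We require $\eta\le r/20$.
\item[Type II:] $h(a)=\eta a$ and $k=\nu=b^*=0$. We require $\eta\le1/20$.
\end{description}
In both types, $h$ is odd, nondecreasing and $\eta$-Lipschitz, and $h(\eta)=\eta^2$.

\begin{observation}
\label{obs:valid}
Suppose that $\|\nabla^2F\|\le1/200$ and $\|\nabla^s(F-q)\|\le\Lambda$ on $\Z$ for some polynomial $q$ of degree at most two. Then the costs \eqref{eq:cost} meet all requirements of Theorem~\ref{thm:lower}.
\end{observation}

\begin{proof}
The Hessian of the first three terms is the identity, apart from a $2\times2$ block with determinant $1$ and trace $2+k^2\le11$. Its eigenvalues lie in $[1/11,11]$, so those of $\nabla^2c_t$ lie in $[1/12,12]$. We have $\nabla c_t(0)=0$ and $c_t(0)=W_t\in[0,2]$, and $\|z\|\le4$ on $\Z$. Thus $\|\nabla c_t(z)\|\le12\|z\|\le48$ and $0\le c_t\le98$.
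\end{proof}

Define
\[
X_\theta=\sum_{t=1}^T\Big(\tfrac12a_t^2-\theta h(a_t)+\tfrac12\eta^2\Big)+\nu\sum_{t=1}^T|a_t-a_{t-1}|.
\]
Each term of the first sum is at least $\frac12(|a_t|-\eta)^2\ge0$. It is at least $\eta^2/2$ when $\theta a_t\le0$.

\begin{lemma}[Regret decomposition]
\label{lem:decomp}
Under the conditions of Observation~\ref{obs:valid}, a safe learner almost surely has
\[
\regret_T(\M_\mu)\ge X_\theta-T\upsilon-O(1),
\]
where $\upsilon=2\nu\mu+4\mu^2$ in Type I and $\upsilon=0$ in Type II. The $O(1)$ term is an absolute constant.
\end{lemma}

\begin{proof}
Let $Q(b)=\frac12b^2+\frac12(b-k)^2$. Under \eqref{eq:nominal} we have $y_1=(0,0,1)$ and $y_{t+1}=(b_t,a_t-a_{t-1},1)$. Since $|b_T|\le2$, the learner pays at least
\[
\sum_{t=1}^T\Big(\tfrac12+W_t+Q(b_t)+\tfrac12a_t^2-\theta h(a_t)\Big)-2.
\]
The policy of Lemma~\ref{lem:comp} with $a^*=\theta\eta$ has a constant trajectory from round $3$ on. It pays
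\[
\sum_{t=1}^T\Big(\tfrac12+W_t+Q(b^*)-\tfrac12\eta^2\Big)+O(1).
\]
In Type II, $Q(b_t)\ge0=Q(b^*)$. In Type I, $Q(b)=Q(1)+\nu(1-b)+(1-b)^2$. So $Q(b^*)=Q(1)+\upsilon$, and Lemma~\ref{lem:corner} gives $Q(b_t)\ge Q(1)+\nu|a_t-a_{t-1}|$ for $2\le t\le T-1$. The two remaining rounds contribute $O(1)$.
\end{proof}

\subsection{Bounding the Information}

Let $d_t=h(a_t)-h(a_{t^-})$, and let $E_\theta$ be the event $\{X_\theta<T\eta^2/4\}$. Write $\mathbb P_\theta$ and $\E_\theta$ for probability and expectation over the walk and the learner's seed when the sign is $\theta$.

\begin{lemma}[Testing]
\label{lem:test}
Suppose that every control sequence in $E_+\cup E_-$ satisfies $\sum_td_t^2\le1/(40\ell^2)$. Then $\E_\theta X_\theta\ge T\eta^2/16$ for at least one sign $\theta$.
\end{lemma}

\begin{proof}
On $E_\theta$, more than half of the rounds have $\theta a_t>0$. So $E_+$ and $E_-$ are disjoint.

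Fix the seed. The observations $y_t$ are functions of earlier controls, and seeing $c_t(z_t)$ is equivalent to seeing $W_t-\theta h(a_t)$. Subtracting the value at $t^-$, we may take the feedback in round $t$ to be $\omega_t-\theta d_t$. The shift $d_t$ is a function of the earlier feedback.

Let $d_t'=d_t\mathbf 1\{\sum_{j\le t}d_j^2\le1/(40\ell^2)\}$, and let $\mathbb P'_\theta$ be the law of the feedback when $d_t'$ replaces $d_t$. The densities of $\mathbb P_\theta$ and $\mathbb P'_\theta$ agree on $E_+\cup E_-$. Moreover, $\sum_t(d_t')^2\le1/(40\ell^2)$ on every path.

The function $\sqrt f$ is absolutely continuous on $\R$, and $\int((\sqrt f)')^2=\pi^2\ell^2/4$. Hence, for every real $d$,
\[
\int\sqrt{f(x+d)f(x-d)}\,dx=1-\frac12\int\Big(\sqrt{f(x+d)}-\sqrt{f(x-d)}\Big)^2dx\ge1-\frac12(2d)^2\frac{\pi^2\ell^2}4\ge1-5\ell^2d^2.
\]
Consider a history after which the remaining terms $5\ell^2(d'_t)^2$ sum to at most $x\le1$ on every path. We claim that the Hellinger affinity of the two conditional laws of the remaining feedback is at least $1-x$. This follows by backward induction: if the next term is $x_0$, the affinity is at least $(1-x_0)(1-x+x_0)\ge1-x$.

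So $\mathbb P'_+$ and $\mathbb P'_-$ have affinity at least $7/8$, and total variation distance at most $\sqrt{1-(7/8)^2}<1/2$. It follows that $\mathbb P_+(E_+)+\mathbb P_-(E_-)\le3/2$. This remains true after averaging over the seed. For one sign, then, $\mathbb P_\theta(E_\theta^c)\ge1/4$, and $X_\theta\ge0$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\delta\le1/2560$ be a small positive constant depending only on $s$.

\paragraph{Case 1: $\Phi\ge\ell\sqrt T/\delta$.} Both relations in \eqref{eq:balance} are equalities, and $r<1$. Use Type I with
\[
\eta^2=\frac{\delta\Phi}{T\ell^3},\qquad\nu=20\ell^3rT\eta^4=20\delta\,r\Phi\,\eta^2.
\]
Then $\eta\le\sqrt\delta\,\Lambda r^{s-1}$. For $2\le j\le s$, the norm $\|\nabla^jF\|$ on $\Z$ is at most $\eta r^{1-j}$ times a constant depending on $s$. Since $\Lambda\le12$, a small $\delta$ ensures that $\|\nabla^2F\|\le1/200$, $\|\nabla^sF\|\le\Lambda$ and $\eta\le r/20$. Also $\nu\le20\delta\,r\Phi^2/T\le1$. The instance is therefore valid.

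Next we bound $\upsilon$. Since $r\Phi\mu\le1$, we have $2\nu\mu\le40\delta\eta^2\le\eta^2/64$. Observation~\ref{obs:rate} gives $\mu^2\le(\Phi r)^{-2}\le144T/\Phi^3$, so
\[
\frac{\mu^2}{\eta^2}\le\frac{144T^2\ell^3}{\delta\Phi^4}\le144\delta^3\le\frac1{256}.
\]
Thus $\upsilon\le\eta^2/32$.

Because $|h|\le\eta r$ and $h$ is $\eta$-Lipschitz, $d_t^2\le2\eta^2r\sum_{j\in(t^-,t]}|a_j-a_{j-1}|$. On either event $E_\theta$,
\[
\sum_td_t^2\le2\eta^2r\ell\sum_j|a_j-a_{j-1}|\le2\eta^2r\ell\cdot\frac{T\eta^2}{4\nu}=\frac1{40\ell^2}.
\]
By Lemmas~\ref{lem:decomp} and~\ref{lem:test}, for one sign the expected regret is at least $T\eta^2/32-O(1)=\delta\Phi/(32\ell^3)-O(1)$.

\paragraph{Case 2: $\Phi<\ell\sqrt T/\delta$.} Use Type II with $\eta^4=1/(480\,T\ell^3)$. Now $F$ is quadratic and $\|\nabla^2F\|=\eta$, so the instance is valid for large $T$. Here $X_\theta=\frac12\sum_t(a_t-\theta\eta)^2$. On either event $E_\theta$ we get $\sum_ta_t^2\le3T\eta^2$, and so
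\[
\sum_td_t^2\le2\eta^2\sum_t(a_t^2+a_{t^-}^2)\le2\eta^2(1+\ell)\cdot3T\eta^2\le\frac1{40\ell^2}.
\]
For one sign, the expected regret is at least $\frac1{16}\sqrt{T/(480\ell^3)}-O(1)\ge\delta\Phi/(352\,\ell^3)-O(1)$.

\medskip
In both cases $\Phi\ge\sqrt T$, so the $O(1)$ term is absorbed for $T\ge T_0$. Some realization of the walk gives at least the average regret. Fixing it yields a deterministic instance. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We prove safety, analyze the gradient estimate, bound the regret of the Newton iterates, and finally account for the probes. We take $\varepsilon\le\min\{\gamma/2,\beta^{-2},1/(2D)\}$.

Stability gives $\|G^{[i]}\|\lesssim(1-\gamma)^i$ and $\|y_t^K\|\lesssim1$. With our scaling of policies, it follows that
\[
\|Y_t\|,\ \|G_t\|\lesssim1,\qquad\text{and for }o\in\K:\quad\|Y_to\|,\ \|G_to\|\lesssim1,\quad\|o\|^2\lesssim m.
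\]
Let $\sigma_t=\|G_t\hat A_t^{-1/2}\|$. It is deterministic, and $\sigma_t\lesssim\Gamma^{-1/2}$. Projections are nonexpansive, so
\begin{align}
\label{eq:step}
\sqrt\Gamma\,\|o_{t+H+1}-o_{t+H}\|\le\|o_{t+H+1}-o_{t+H}\|_{\hat A_t}\le\sigma_t\|\hat g_t\|.
\end{align}

\subsection{Safety}

\begin{lemma}[Safety]
\label{lem:safe}
If the constant $\varepsilon$ is small enough, then for all marks and all $1\le t\le T$ we have $z_t\in\Z$, and
\begin{align}
\label{eq:jump}
\|\hat g_t\|\lesssim\frac{\chi_t}{p\,\varepsilon\rho},\qquad\|o_{t+H+1}-o_{t+H}\|\lesssim\varepsilon\rho\chi_t.
\end{align}
\end{lemma}

\begin{proof}
In this proof, hidden constants do not depend on $\varepsilon$. First, $0<\lambda_t\le\rho(1+2(3H+1))\le r\le1$.

We have $|\phi(j-1)-\phi(j)|\le(e^\varepsilon-1)\phi(j)$, except at $j=-H$ and $j=2H+1$, where the left side equals $e^{-\varepsilon H}$. Since $4e^{-\varepsilon H}\le\varepsilon/T$,
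\[
|\lambda_{t-1}-\lambda_t|\le(e^\varepsilon-1)(\lambda_t-\rho/T)+4\rho e^{-\varepsilon H}\le(e^\varepsilon-1)\lambda_t.
\]
Iterating gives
\begin{align}
\label{eq:slow}
\lambda_{t-i}\le e^{\varepsilon i}\lambda_t,\qquad|\lambda_{t-i}-\lambda_t|\le(e^{\varepsilon i}-1)\lambda_t\le\varepsilon ie^{\varepsilon i}\lambda_t.
\end{align}
Also $\|n_t\|\lesssim\varepsilon\lambda_t$, because $\phi(-i)\ge e^{-d_x}$ for $0\le i\le d_x$.

If $z_j\in\Z$, then $|c_j(z_j)|\le L$. This gives the first bound of \eqref{eq:jump} at time $j$, and the second follows from \eqref{eq:step} and the definition of $\Gamma$.

Assume inductively that $z_j\in\Z$ for all $j<t$. Since $\phi(H)=1$, we get $\|o_{j+1}-o_j\|\lesssim\varepsilon\rho\chi_{j-H}\le\varepsilon\lambda_j$ for $j<t$. With \eqref{eq:slow}, this gives $\|o_{t-i}-o_t\|\lesssim\varepsilon ie^{\varepsilon i}\lambda_t$. By \eqref{eq:unroll},
\begin{align*}
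z_t&=(1-\lambda_t)z_t^{o_t}+\lambda_tz_t^K+\mathcal E_t,\\
\mathcal E_t&=\sum_{i=0}^{t-1}G^{[i]}\Big[(\lambda_t-\lambda_{t-i})Y_{t-i}o_t+(1-\lambda_{t-i})Y_{t-i}(o_{t-i}-o_t)+n_{t-i}\Big].
\end{align*}
As $\varepsilon\le\gamma/2$,
\[
\|\mathcal E_t\|\lesssim\varepsilon\lambda_t\sum_{i\ge0}(i+1)(1-\gamma)^ie^{\varepsilon i}\lesssim\varepsilon\lambda_t.
\]
Choose $\varepsilon$ so that this bound is at most $\mu_0\lambda_t$. Then $z_t$ is a convex combination of $z_t^{o_t}\in\Z$ and $z_t^K+\mathcal E_t/\lambda_t\in\Z$.
\end{proof}

From now on $\varepsilon$ is fixed, and constants may depend on it. Thus $H$ is of order $\log T$, and $H\le\Gamma\lesssim H^2\Phi$. We will use
\begin{align}
\label{eq:potential}
\E\|\hat g_t\|^2\lesssim\Gamma,\qquad\sum_{t=1}^T\sigma_t^2\le\frac{16}\alpha\sum_{t=1}^T\operatorname{tr}\big(\hat A_t^{-1}(\hat A_t-\hat A_{t-1})\big)\le\frac{16}\alpha\log\frac{\det\hat A_T}{\det\hat A_0}\lesssim mH.
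\end{align}
The first bound follows from \eqref{eq:jump}. The log-determinant bound is $1-x\le-\log x$, applied to the eigenvalues of $\hat A_t^{-1}\hat A_{t-1}$.

\subsection{The Gradient Estimate}

The pair $(\lambda_t,n_t)$ depends only on the marks with indices in $[t-2H,t+H]$. By induction, $o_t$ depends only on marks with index at most $t-1$, and $\hat g_t$ only on marks with index at most $t+H$. We compare round $t$ with an older iterate. Define
\[
\bar o_t=o_{t-3H},\qquad\bar z_t=z_t^K+G_t\bar o_t\in\Z,\qquad g_t=\nabla c_t(\bar z_t),\qquad N_t=\sum_{\tau=t-4H}^{t+H}\chi_\tau.
\]
By \eqref{eq:jump},
\begin{align}
\label{eq:drift}
\|o_j-\bar o_t\|\lesssim\rho N_t\qquad\text{for }t-3H\le j\le t+H.
\end{align}
By \eqref{eq:unroll},
\begin{align}
\label{eq:dev}
z_t-\bar z_t=\sum_{i=0}^{t-1}G^{[i]}\Big[(1-\lambda_{t-i})Y_{t-i}(o_{t-i}-\bar o_t)-\lambda_{t-i}Y_{t-i}\bar o_t+n_{t-i}\Big].
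\end{align}
Every bracket is $O(1)$, so the terms with $i>H$ sum to $O(1/T)$. For $i\le H$ we have $\lambda_{t-i}\le1/T+2\rho N_t$. Also $\E N_t^2\le(5H+1)^2p$. Therefore
\begin{align}
\label{eq:second}
\|z_t-\bar z_t\|\lesssim\rho N_t+1/T,\qquad\sum_{t=1}^T\E(\rho N_t)^2\le Tpr^2\le T/\Phi\le\Phi.
\end{align}

Let $\E_t$ denote expectation over the mark with index $t$, all other marks being fixed.

\begin{lemma}[Bias]
\label{lem:bias}
The vectors $\delta_t=\E_t\hat g_t-P_{\mathcal R}g_t$ satisfy $\sum_{t=1}^T\E\|\delta_t\|^2\lesssim\Phi+H$.
\end{lemma}

\begin{proof}
The rounds $t\le H$ contribute $O(H)$. Let $t>H$. The iterates $o_1,\dots,o_t$ do not depend on mark $t$. Collecting the terms of \eqref{eq:unroll} that contain this mark, and using $\sum_iG^{[i]}J_i\zeta_t=\zeta_t$, we find
\[
z_t=z_t^\circ+\rho\chi_t\xi_t\,(U_t+\varepsilon\zeta_t),\qquad U_t=-\sum_{i=0}^H\phi(-i)G^{[i]}Y_{t-i}o_{t-i}.
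\]
Neither $z_t^\circ$ nor $U_t$ depends on mark $t$, and $\|U_t\|\lesssim1$.

Lemma~\ref{lem:safe} applies both when $\chi_t=0$ and when $\chi_t=1$, $\xi_t=2$. So the segment $z_t^\circ+\rho\xi(U_t+\varepsilon\zeta_t)$, $\xi\in[0,2]$, lies in $\Z$. Along it, expand $q_t$ exactly and expand $c_t-q_t$ to order $s-1$. This writes $c_t$ as a polynomial in $\xi$ of degree at most $s$, plus a remainder $O(\Lambda\rho^s)$. The linear coefficient is $\rho\ip{\nabla c_t(z_t^\circ)}{U_t+\varepsilon\zeta_t}$.

Now use \eqref{eq:kernel}, $\E\zeta_t=0$ and $\E\zeta_t\zeta_t^\top=P_{\mathcal R}/\dim\mathcal R$. They give
\[
\E_t\hat g_t=P_{\mathcal R}\nabla c_t(z_t^\circ)+O(\Lambda\rho^{s-1}).
\]
Since $\|z_t^\circ-z_t\|\lesssim\rho N_t$, smoothness and \eqref{eq:second} yield $\|\delta_t\|\lesssim\Lambda r^{s-1}+\rho N_t+1/T$. Square, sum, and apply \eqref{eq:balance} and \eqref{eq:second}.
\end{proof}

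\subsection{Regret of the Newton Iterates}

\begin{lemma}[Linearized regret]
\label{lem:newton}
For every fixed $o\in\K$,
\[
\E\sum_{t=1}^T\ip{g_t}{G_t(\bar o_t-o)}\le\frac\alpha8\,\E\sum_{t=1}^T\|G_t(\bar o_t-o)\|^2+O(mH^4\Phi).
\]
\end{lemma}

\begin{proof}
The projection step gives
\[
\|o_{t+H+1}-o\|_{\hat A_t}^2\le\|o_{t+H}-o\|^2_{\hat A_t}-2\ip{\hat g_t}{G_t(o_{t+H}-o)}+\sigma_t^2\|\hat g_t\|^2.
\]
Summing over $t$ and using $o_{H+1}=0$,
\begin{align}
\label{eq:ons}
\sum_t\ip{\hat g_t}{G_t(o_{t+H}-o)}\le\frac\Gamma2\|o\|^2+\frac\alpha{32}\sum_t\|G_t(o_{t+H}-o)\|^2+\frac12\sum_t\sigma_t^2\|\hat g_t\|^2.
\end{align}

We replace $o_{t+H}$ by $\bar o_t$ on both sides. On the right, \eqref{eq:drift} gives
\[
\|G_t(o_{t+H}-o)\|^2\le2\|G_t(\bar o_t-o)\|^2+O(\rho^2N_t^2).
\]
On the left, let $j$ range over $\max\{1,t-4H\}\le j<t$. Since $\Gamma\ge H$, we have $\hat A_t\preceq O(1)\hat A_j$. By \eqref{eq:step},
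\[
|\ip{\hat g_t}{G_t(o_{t+H}-\bar o_t)}|\le\sigma_t\|\hat g_t\|\,\|o_{t+H}-\bar o_t\|_{\hat A_t}\lesssim\sum_j\sigma_t\|\hat g_t\|\,\sigma_j\|\hat g_j\|.
\]
The sum of these terms over $t$ is $O(H\sum_t\sigma_t^2\|\hat g_t\|^2)$. Taking expectations in \eqref{eq:ons} and using \eqref{eq:potential} and \eqref{eq:second}, we obtain
\[
\E\sum_t\ip{\hat g_t}{G_t(\bar o_t-o)}\le\frac\alpha{16}\,\E\sum_t\|G_t(\bar o_t-o)\|^2+O(mH^2\Gamma+\Phi).
\]

The vector $G_t(\bar o_t-o)$ lies in $\mathcal R$ and does not depend on mark $t$. So the left side equals $\E\sum_t\ip{g_t+\delta_t}{G_t(\bar o_t-o)}$. Finally,
\[
|\ip{\delta_t}{G_t(\bar o_t-o)}|\le\frac\alpha{16}\|G_t(\bar o_t-o)\|^2+\frac4\alpha\|\delta_t\|^2,
\]
and Lemma~\ref{lem:bias} completes the proof.
\end{proof}

\subsection{Bounding the Cost of Probing}

The mean retreat $\bar\lambda=\E\lambda_t$ is the same in every round. By \eqref{eq:balance},
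\begin{align}
\label{eq:mean}
\bar\lambda\le\frac1T+pr=\frac1T+\frac\varepsilon{\Phi r}\le\frac1T+\varepsilon\max\Big\{\mu,\frac\Phi T\Big\},\qquad T\bar\lambda^2\lesssim\frac1T+Tpr^2\lesssim\Phi.
\end{align}

\begin{lemma}[Probing cost]
\label{lem:probe}
We have
\[
\E\sum_{t=1}^T\big(c_t(z_t)-c_t(\bar z_t)\big)\le-\bar\lambda\,\E\sum_{t=1}^T\ip{g_t}{G_t\bar o_t}+O(mH^2\Phi).
\]
\end{lemma}

\begin{proof}
By smoothness, $c_t(z_t)-c_t(\bar z_t)\le\ip{g_t}{z_t-\bar z_t}+\frac\beta2\|z_t-\bar z_t\|^2$. The quadratic terms contribute $O(\Phi)$ by \eqref{eq:second}.

For the linear term we use \eqref{eq:dev}. The pair $(\bar o_t,g_t)$ depends only on marks with index below $t-3H$. For $i\le H$, the pair $(\lambda_{t-i},n_{t-i})$ depends only on marks with index at least $t-3H$, and its mean is $(\bar\lambda,0)$. The terms with $i>H$ sum to $O(1/T)$, both in \eqref{eq:dev} and in $G_t\bar o_t$. Hence
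\[
\E\ip{g_t}{z_t-\bar z_t}\le-\bar\lambda\,\E\ip{g_t}{G_t\bar o_t}+O\Big(\frac1T+\sum_{j=t-3H}^{t-1}\E\|o_{j+1}-o_j\|\Big).
\]
By \eqref{eq:step} and \eqref{eq:potential}, $\E\|o_{t+H+1}-o_{t+H}\|\lesssim\sigma_t$. So the error terms sum to $O(1+H\sum_t\sigma_t)=O(H\sqrt{mHT})$, which is $O(mH^2\Phi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Safety is Lemma~\ref{lem:safe}. Let $M\in\M_\mu$ be a best comparator. It does not depend on the marks. Strong convexity on $\Z$ and Lemma~\ref{lem:probe} give
\begin{align}
\label{eq:final}
\E[\regret_T(\M_\mu)]\le\E\sum_t\Big[\ip{g_t}{G_t\big((1-\bar\lambda)\bar o_t-M\big)}-\frac\alpha2\|G_t(\bar o_t-M)\|^2\Big]+O(mH^2\Phi).
\end{align}

Let $\lambda'=\min\{\bar\lambda,\mu/(2D)\}$. It is at most $1/4$, because $D\ge2\mu_0$. Define the dilated comparator $o=M/(1-\lambda')$. For all admissible perturbations, $\|G_tM\|=\|z_t^M-z_t^K\|\le D$, and so
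\[
\|z_t^o-z_t^M\|=\|G_t(o-M)\|\le2\lambda'D\le\mu.
\]
Since $M$ has margin $\mu$ and $1/(1-\lambda')\le2$, it follows that $o\in\K$. Now write
\[
(1-\bar\lambda)\bar o_t-M=(1-\lambda')(\bar o_t-o)-(\bar\lambda-\lambda')\bar o_t.
\]

The second term contributes $O(T(\bar\lambda-\lambda'))$ to \eqref{eq:final}. By \eqref{eq:mean} and $\varepsilon\le1/(2D)$, we have $T(\bar\lambda-\lambda')\le1+\Phi$.

By Lemma~\ref{lem:newton}, the first term contributes at most
\[
\frac\alpha8\,\E\sum_t\|G_t(\bar o_t-o)\|^2+O(mH^4\Phi)\le\frac\alpha4\,\E\sum_t\|G_t(\bar o_t-M)\|^2+O(T\bar\lambda^2+mH^4\Phi).
\]
The negative term of \eqref{eq:final} absorbs the sum on the right, and $T\bar\lambda^2\lesssim\Phi$ by \eqref{eq:mean}. We conclude that $\E[\regret_T(\M_\mu)]\lesssim mH^4\Phi\lesssim m\,\Phi\log^4T$. \qed

\end{document}
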